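# Tight Exponential Bounds for Shapley Value-based Redistribution of Matchmaking Revenue

Claude

*Autonomous unpublished manuscript*

## Abstract

A matchmaker auctions $n$ private blockchain transactions to $m$ single-minded searchers and returns the revenue to the transaction creators. Rasheed, Desai, Chaurasia and Gujar proposed dividing this revenue by the Shapley value of a cooperative game, the RST-Game. They gave an $\Omega(2^{\sqrt n})$ lower bound on the worst-case number of unique marginal contributions and conjectured that the Shapley value has subexponential complexity.

We determine this number up to a constant factor. With the truthful payments of the greedy auction and at most $n^c$ searchers, for any fixed $c>1$, it is $\Theta(2^n(\log n)^{3/2})$. With the payments used in the proof of Rasheed et al., polynomially many searchers attain the largest possible order, $n2^n$.

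We also show that computing the Shapley value is #P-hard and can be done in time $2^{\min(n,m)}$, up to polynomial factors. Under the Exponential Time Hypothesis there is no subexponential algorithm, even for bundles of size at most three. Under the Strong Exponential Time Hypothesis the base $2$ is optimal in each of $n$ and $m$.

## 1 Introduction

*Maximal extractable value* (MEV) is the profit available to a party that can select and order blockchain transactions. *Searchers* look for this profit and will pay for exclusive access to private transactions. A *matchmaker* sells that access in an auction and passes the proceeds back to the *transaction creators*. Transactions are often valuable only in combination, so it is not obvious how much each creator should receive.

Rasheed, Desai, Chaurasia and Gujar [1] answer this question with the RST-Game. Its players are the transactions, and the worth of a coalition is the revenue from auctioning that coalition alone. Each creator receives its Shapley value. For additive searchers this value is easy to compute.

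For single-minded searchers, the main theorem of [1] states that there can be $\Omega(2^{\sqrt n})$ unique marginal contributions. From this, [1] suggests running times of $\Omega(2^{\sqrt n})$ and $\Omega(2^{m/2})$, and conjectures subexponential complexity in $n$.

Two questions remain. The first is where the number of unique marginal contributions lies between $2^{\sqrt n}$ and the trivial bound $n2^{n-1}$. The second is whether the computation is actually hard, since a sum with many different terms may still be easy to evaluate. We address both. Our main theorem concerns the truthful payment rule of the greedy auction. Two variants of that rule appear in [1], and we treat them too.

**Contributions.**

(i) For truthful payments and bundles of size at most $k$, the worst-case number of unique marginal contributions is $\Theta(\kappa^{3/2}2^n)$, where $\kappa=\min(k,\log m)$. This holds when $k\ge2$, $m\ge n^{1+\varepsilon}$ and $\kappa\le n^{1/3}$ (Theorem 1).

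(ii) For the two variants, polynomially many searchers give $\Omega(n2^n)$ and $\Omega(2^n\log n)$ unique marginal contributions, respectively (Theorem 2).

(iii) For all three rules, the Shapley value is #P-hard and is computable in time $2^{\min(n,m)}$ up to polynomial factors. Under the Strong Exponential Time Hypothesis, the base cannot be reduced in either parameter (Theorem 3).

(iv) For truthful payments, it is #P-hard even to estimate a creator's fraction of the revenue within additive error $1$ (Corollary 1). These fractions need not lie in $[0,1]$.

## 2 Related Work

**MEV redistribution.** The closest work is [1], and we know of no later improvement of its bound. Mazorra and Della Penna [2] study rebate mechanisms for order flow auctions. More recently, Seoev et al. [3] use Shapley values to attribute arbitrage opportunities to transactions, and Sarenche and Liu [4] use them to reward searchers. The greedy auction and its truthful payments are due to Lehmann, O'Callaghan and Shoham [5].

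**Complexity of the Shapley value.** #P-hardness is known for many other games, including weighted voting games [6] and matching games [7]. Recovering counts from Shapley values by padding and interpolation is a standard technique [7, 8], and we use it with Owen's integral formula [9]. Our exponential lower bounds adapt two ideas of Cygan et al. [10]. One is to encode blocks of variables by subsets of equal size. The other is their parity duality between hitting sets and set covers, which we use in a signed form.

**Boolean functions.** Our extremal instances need many transactions to be pivotal at once. For this we borrow Talagrand's random monotone DNF [11] and the tribes function of Ben-Or and Linial [12].

## 3 Preliminaries

Logarithms are to base $2$. We write $T+t$ for $T\cup\{t\}$ and $T-t$ for $T\setminus\{t\}$.

### 3.1 Searcher-Matchmaker Auctions

Let $\mathcal T$ be a set of $n$ transactions. Searcher $i\in\{1,\dots,m\}$ bids $b_i>0$ for a nonempty bundle $B_i\subseteq\mathcal T$ and has *score* $\sigma_i=b_i/\sqrt{|B_i|}$. Searchers are numbered by decreasing score, with ties broken in a fixed way. Two searchers *meet* if their bundles intersect.

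Suppose that only $T\subseteq\mathcal T$ is on sale. Searcher $i$ is *active* if $B_i\subseteq T$. The greedy auction, called ICA-SM in [1], scans the active searchers in order. The *blockers* of an active searcher are the earlier winners that it meets. It wins if and only if it has no blocker.

A winner $i$ pays $\sigma_j\sqrt{|B_i|}$, where $j$ is its *price setter*, and pays nothing if it has none. The price setter is the first active $j>i$ that meets $i$ and satisfies the condition of the payment rule:

- **Critical rule:** $i$ is the only blocker of $j$.
- **Printed rule:** $i$ is the only earlier active searcher that $j$ meets.
- **Next-bid rule:** there is no further condition.

The critical rule is the truthful rule of [5], so it is the one with the incentive compatibility that [1] requires.

The printed rule is the literal text of Algorithm 1 in [1]. It is not truthful. With bundles $\{a\},\{a,b\},\{b\},\{b\}$ in this order, the fourth searcher can obtain $b$ for free by overtaking the third.

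The next-bid rule gives the payments used in the worked example of [1] and in the proof of its main theorem. The distinction matters. In the instance of that proof, only the first active searcher can pay under the other two rules, so the revenue takes at most $m+1$ values.

### 3.2 Characteristic Form Games and Shapley Value

The RST-Game is $(\mathcal T,\nu)$, where $\nu(T)$ is the total payment when $T$ is on sale. Its *unique marginal contributions* are the distinct numbers among $\nu(T)-\nu(T-t)$, for $t\in T\subseteq\mathcal T$. The Shapley value of $t$ is
$$\varphi_t=\sum_{S\subseteq\mathcal T-t}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(\nu(S+t)-\nu(S)\bigr).\tag{1}$$
Equivalently, it is the expected marginal contribution of $t$ to its predecessors in a uniformly random order. When $\nu(\mathcal T)>0$, the fraction of the revenue assigned to $t$ is $\Gamma_t=\varphi_t/\nu(\mathcal T)$.

For any of the three rules, let $c_j(T)$ be the sum of $\sqrt{|B_i|}$ over the winners $i$ whose price setter is $j$. Then
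$$\nu(T)=\sum_j\sigma_jc_j(T).$$
The vector $c(T)\in\mathbb R_{\ge 0}^m$ depends only on the bundles and their order, and its support is the set of price setters. The next lemma, proved in Appendix A, lets us omit the bids from our constructions. It takes the place of the powers of three in [1].

**Lemma 1.** *Fix a payment rule and an ordered list of bundles. There are integer bids of $O(n+\log m)$ bits that induce this order and for which the number of unique marginal contributions equals the number of distinct vectors $c(T)-c(T-t)$.*

### 3.3 Complexity Assumptions

The Exponential Time Hypothesis (ETH) says that for some $\delta>0$, 3-SAT on $N$ variables has no $O(2^{\delta N})$-time algorithm. The Strong Exponential Time Hypothesis (SETH) says that for every $\delta>0$ there is an $\ell$ such that $\ell$-SAT has no $O(2^{(1-\delta)N})$-time algorithm [13, 14].

We use two known facts. Counting the independent sets of a graph is #P-hard [15]. Under ETH, the independence number of a graph with $v$ vertices and $e$ edges cannot be computed in time $2^{o(v+e)}$ [14].

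## 4 Our Approach

### 4.1 Unique Marginal Contributions for Single-Minded Searchers

Let $\mu(n,m,k)$ be the largest number of unique marginal contributions under the critical rule, over instances with $n$ transactions, at most $m$ searchers and bundles of size at most $k$.

**Theorem 1.**

*(a) For all $n,m,k\ge1$,*
$$\mu(n,m,k)\le 8\min(k,\log m+3)^{3/2}\,2^n.$$

*(b) For $n\ge2$, we have $\mu(n,2n-2,2)\ge2^{n-1}$.*

*(c) Fix $\varepsilon>0$ and put $\kappa=\min(k,\log m)$. If $n$ is sufficiently large, $k\ge2$, $m\ge n^{1+\varepsilon}$ and $\kappa\le n^{1/3}$, then*
$$\mu(n,m,k)=\Theta_\varepsilon\bigl(\kappa^{3/2}\,2^n\bigr).$$

In particular, with at most $n^c$ searchers for a fixed $c>1$ and unrestricted bundles, the maximum is $\Theta(2^n(\log n)^{3/2})$.

The other two rules are covered by the next theorem, proved in Appendix B.

**Theorem 2.**

*(a) Under the next-bid rule, there are instances with $O(n^8)$ searchers and at least $(\frac1{12}-o(1))\,n2^n$ unique marginal contributions. This is optimal up to a constant factor.*

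*(b) Under the printed rule, there are instances with $O(n^{3/2})$ searchers and $\Omega(2^n\log n)$ unique marginal contributions.*

The rest of Section 4.1 uses the critical rule.

#### 4.1.1 Upper Bound

Call an active searcher *critical* if it has exactly one blocker. Let $\tau(T)$ be the first critical searcher in $T$, and let $E(T)$ be the union of its bundle and the bundle of its blocker. If no searcher is critical, put $\tau(T)=\infty$ and $E(T)=\emptyset$. In that case $\nu(T)=0$. Every active loser before $\tau(T)$ has at least two blockers.

We will show that a marginal contribution which leaves $\tau$ unchanged is zero or also occurs at a smaller coalition. It then remains to count the ways in which one transaction can change $\tau$.

**Lemma 2.** *If $\tau(T)=j<\infty$ and $i$ is the blocker of $j$, then*
$$\nu(T)=\sigma_j\sqrt{|B_i|}+\nu(T\setminus B_i).$$

*Proof.* The price setter of $i$ is $j$. The searchers active in $T\setminus B_i$ are those active in $T$ that do not meet $i$. By induction along the order, each has the same blockers in both coalitions. So the winners other than $i$ are unchanged.

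Let $l$ be critical in $T$ with blocker $i'\ne i$. Then $l\ge j>i$, so $l$ does not meet $i$, since otherwise $i$ would be a second blocker. Thus $l$ is active in $T\setminus B_i$. Hence every winner $i'\neq i$ is the sole blocker of the same searchers in both coalitions, and pays the same amount. ∎

**Lemma 3.** *Let $t\in T$ and $l<\tau(T)$. Then $l$ wins in $T-t$ if and only if $l$ wins in $T$ and $t\notin B_l$.*

*Proof.* Use induction on $l$. We may assume that $l$ is active in $T-t$. By induction, its blockers in $T-t$ are those of its blockers in $T$ whose bundles avoid $t$. At most one winning bundle contains $t$, so at most one blocker is lost. In $T$, searcher $l$ has either no blocker or at least two, and the claim follows. ∎

For a coalition $S$ with $j=\tau(S)<\infty$, define
$$R(S)=\{t\notin S:\tau(S+t)>j\}.$$
Put $R(S)=\emptyset$ if $\tau(S)=\infty$.

Let $t\in R(S)$, and let $W$ be the set of winners in $S$ that precede $j$. By Lemma 3, the winners in $S+t$ that precede $j$ are the members of $W$ and at most one more searcher $w_t$, whose bundle contains $t$. Since $j$ is not critical in $S+t$, the searcher $w_t$ exists and meets $j$. Choose a transaction
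$$x_S(t)\in B_{w_t}\cap B_j.$$

**Lemma 4.** *If $t,t'\in R(S)$ are distinct and $x_S(t)=x_S(t')$, then $t,t'\in E(S+t+t')$.*

*Proof.* Put $U=S+t+t'$, $a=w_t$ and $a'=w_{t'}$. Then $a$ meets $a'$, and neither meets a member of $W$. Also $a\ne a'$, because $t'\notin B_a$. Assume $a<a'$.

Call a searcher active in $U$ *mixed* if its bundle contains both $t$ and $t'$. If $\tau(U)$ is mixed, we are done. Every unmixed active searcher is active in $S+t$ or in $S+t'$. Neither of those coalitions has a critical searcher before $j$. This gives the following fact.

> $(*)$ An unmixed active searcher $l<a'$ outside $W\cup\{a\}$ meets at least two earlier members of $W\cup\{a\}$.

*Case 1: no mixed searcher before $a$ wins in $U$.* We claim that, before $a'$, the winners in $U$ are exactly the members of $W\cup\{a\}$. This follows by induction along the order:

- Members of $W\cup\{a\}$ have disjoint bundles, so they win.
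- Mixed searchers lose, by assumption if they precede $a$, and because they meet $a$ otherwise.
- All other active searchers have at least two blockers, by $(*)$.

So no unmixed searcher before $a'$ is critical, while $a'$ is critical with blocker $a$. Either $\tau(U)$ is mixed, or $E(U)=B_a\cup B_{a'}$, which contains $t$ and $t'$.

*Case 2: a mixed searcher $i<a$ wins in $U$.* All other mixed searchers meet $i$, so they lose. Let $l^*$ be the first member of $W\cup\{a\}$ after $i$ that meets $i$. It exists and satisfies $l^*\le a$, because $a$ meets $i$.

We claim that, before $l^*$, the winners in $U$ are exactly the members of $W\cup\{i\}$. Again use induction. A member of $W$ before $l^*$ has no blocker, by the choice of $l^*$. Every other unmixed active searcher before $l^*$ has at least two blockers in $W$, by $(*)$.

So no unmixed searcher before $l^*$ is critical, while $l^*$ is critical with blocker $i$. Either $\tau(U)$ is mixed, or $E(U)\supseteq B_i\supseteq\{t,t'\}$. ∎

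*Proof of Theorem 1(a).* Write each nonzero unique marginal contribution as $\nu(T)-\nu(S)$, with $S=T-t$ and $|T|$ as small as possible. We claim that $t\in E(T)$ or $t\in R(S)$.

Suppose $t\notin E(T)$. If $\tau(T)=\infty$, then $\nu(S)\ne0$, so $\tau(S)<\infty$ and $t\in R(S)$. Otherwise let $j=\tau(T)$, with blocker $i$. By Lemma 3, $j$ is also critical in $S$ with blocker $i$, so $\tau(S)\le j$. If equality held, Lemma 2 would give
$$\nu(T)-\nu(S)=\nu(T\setminus B_i)-\nu(S\setminus B_i),$$
contradicting minimality. Hence $\tau(S)<j$, and the claim holds.

Put $e(S)=|E(S)|$, and let expectations be over a uniformly random coalition $S$. By the claim, the number of unique marginal contributions is at most
$$1+2^n\bigl(\mathbb E\,e(S)+\mathbb E\,|R(S)|\bigr).\tag{2}$$

Let $L=(\mathbb E\,e(S)^2)^{1/2}$. For $x\in E(S)$, let $r_x$ be the number of $t\in R(S)$ with $x_S(t)=x$, and put $\rho(S)=\sum_xr_x(r_x-1)$. Thus $\rho(S)$ counts the ordered pairs $(t,t')$ to which Lemma 4 applies. The map $(S,t,t')\mapsto(S+t+t',t,t')$ is injective, so Lemma 4 gives $\mathbb E\,\rho(S)\le L^2$.

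By Cauchy–Schwarz,
$$|R(S)|\le e(S)+\sum_{x\in E(S)}\max(r_x-1,0)\le e(S)+\sqrt{e(S)\rho(S)}.$$
A second application of Cauchy–Schwarz gives $\mathbb E|R(S)|\le L+L^{3/2}$. So (2) is at most $1+2^n(2L+L^{3/2})$.

It remains to bound $L$. Let $K$ be the largest size of an active bundle in $S$, or $0$ if there is none. Then $e(S)\le2K\le2k$. A union bound gives
$$\Pr[K\ge\lceil\log m\rceil+s]\le2^{-s}\qquad(s\ge1).$$
Since $\sum_{s\ge1}(2s-1)2^{-s}=3$, we obtain $(\mathbb EK^2)^{1/2}\le\lceil\log m\rceil+\sqrt3$. Therefore $L\le2\min(k,\log m+3)$. The bound follows because $1+4+2\sqrt2<8$. ∎

#### 4.1.2 Lower Bound

*Proof of Theorem 1(b).* Fix a transaction $z$. List the bundles $\{u\}$ for $u\ne z$, followed by the bundles $\{u,z\}$. If $z\notin S$, then $c(S)=0$, while $c(S+z)$ is the indicator vector of the bundles $\{u,z\}$ with $u\in S$. These $2^{n-1}$ vectors are distinct. Apply Lemma 1. ∎

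In that instance only one transaction changes every price. We now arrange that, on average, $\Omega(h^{3/2})$ transactions of a coalition do so. They lie in about $\sqrt h$ disjoint winning bundles of size about $h$.

**Lemma 5.** *Let $h\ge25$ be an integer and let $n\ge h^3$. Then $\mu(n,n4^h,2h)\ge h^{3/2}2^n/700$.*

*Proof.* Split $\mathcal T$ into a set $X$ of $h$ *flags* and a set $D$ of size $d=n-h\ge h^3/2$. Let $N=\lfloor2^h\sqrt h/8\rfloor$. We use sets $Q_1,\dots,Q_N$, chosen later, each consisting of one flag and $h$ elements of $D$. The searchers form four tiers, in this order:

1. The *triggers* $Q_1,\dots,Q_N$.
2. The *probes* $Q_i\cup C$, for all $i$ and all $C\subseteq X\setminus Q_i$, by decreasing $|C|$.
3. The singletons $\{u\}$, for $u\in D$.
4. The *probes* $\{u\}\cup C$, for all $u\in D$ and $C\subseteq X$, by decreasing $|C|$.

Label each probe $(o,C)$, where $o$ is the trigger or singleton that it extends. There are at most $(N+n)(2^h+1)\le n4^h$ searchers, and bundles have size at most $2h$.

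*Prices.* Call $T$ *good* if its active triggers are pairwise disjoint. Let $C(T)$ be the set of flags in $T$ that lie in no active trigger. In a good $T$, the winners are the active triggers and the singletons of the remaining elements of $T\cap D$. Every probe loses.

The price setter of each winner $o$ is the probe $(o,C(T))$. Indeed, no other active searcher in the tier of $o$ meets $o$. In the following tier, the active probes whose only blocker is $o$ are exactly the $(o,C)$ with $C\subseteq C(T)$, and the first of these has $C=C(T)$.

The coalition $T$ is the union of $C(T)$ and the winning bundles. So the support of $c(T)$ determines a good $T$, provided that $T\cap D\ne\emptyset$.

*Distinct differences.* Let $T$ be good, and let $t\in D$ lie in an active trigger. Then $T-t$ is good and still intersects $D$. The set $C(T-t)$ is $C(T)$ together with the flag of that trigger. Thus $c(T)$ and $c(T-t)$ have disjoint supports. The positive entries of their difference determine $T$, and the negative entries determine $T-t$.

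Let $Y(T)$ be the number of active triggers. By Lemma 1, suitable bids give at least
$$h\sum_{T\text{ good}}Y(T)\tag{3}$$
unique marginal contributions.

*Choice of triggers.* Choose the $Q_i$ independently, each with a uniform flag and a uniform $h$-subset of $D$. Call $T$ *typical* if $|T\cap X|\ge h/2$ and $s=|T\cap D|$ lies in $[d/2,\,d/2+\sqrt d]$. By symmetry and Chebyshev's inequality, at least a fraction $\frac12\cdot\frac38=\frac3{16}$ of all coalitions are typical.

Fix a typical $T$. Each trigger is active with probability
$$p=\frac{|T\cap X|}{h}\cdot\binom sh\Big/\binom dh .$$
Using $d\ge h^3/2$ and $h\ge25$, we get
$$\tfrac14\,2^{-h}\le\tfrac12\,2^{-h}\Bigl(1-\frac{2h}d\Bigr)^h\le p\le2^{-h}\Bigl(1+\frac2{\sqrt d}\Bigr)^h\le2\cdot2^{-h}.$$
Hence $\lambda=\mathbb EY=Np$ satisfies $\sqrt h/64\le\lambda\le\sqrt h/4$.

Conditioned on both being active, two triggers intersect with probability at most $2/h+h^2/s\le6/h$. Let $Z$ count the unordered intersecting pairs of active triggers. By independence,
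$$\mathbb E[YZ]\le\binom N2p^2\cdot\frac6h\cdot(2+\lambda)\le\lambda\cdot\frac{3\lambda(2+\lambda)}h\le\frac\lambda2.$$
Since $Y\mathbf 1[T\text{ good}]\ge Y-YZ$, it follows that
$$\mathbb E\bigl[Y\mathbf 1[T\text{ good}]\bigr]\ge\frac\lambda2\ge\frac{\sqrt h}{128}.$$
Summing over typical coalitions, the expectation of (3) is at least $\frac3{2048}h^{3/2}2^n$. Some choice of triggers does at least this well. ∎

*Proof of Theorem 1(c).* The upper bound follows from (a). For the lower bound, take
$$h=\Bigl\lfloor\tfrac12\min\bigl(k,\log(m/n)\bigr)\Bigr\rfloor.$$
Then $2h\le k$, $n4^h\le m$ and $h^3\le n$. Since $m\ge n^{1+\varepsilon}$, we also have $h+1\ge\frac{\varepsilon}{2(1+\varepsilon)}\kappa$. If $h\ge25$, apply Lemma 5. Otherwise $\kappa=O_\varepsilon(1)$, and (b) suffices because $m\ge2n$ for large $n$. ∎

### 4.2 Computing the Shapley Value

Payments involve square roots, so we must specify a precision. Let SHAP be the following problem: given an instance with integer bids in binary and a transaction $t$, output a rational number within $1$ of $\varphi_t$. Multiplying all bids by $2^b$ multiplies $\varphi_t$ by $2^b$, so SHAP yields any desired number of bits. Below, "poly" denotes a polynomial in the input length.

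**Theorem 3.** *The following hold for each of the three payment rules.*

*(a) SHAP can be solved in time $2^{\min(n,m)}\,\mathrm{poly}$.*

*(b) SHAP is #P-hard under Turing reductions, and under ETH it has no $2^{o(n+m)}\,\mathrm{poly}$ algorithm. Both statements hold even for bundles of size at most $3$.*

*(c) Under SETH, for every $\delta>0$, SHAP has neither a $2^{(1-\delta)n}\,\mathrm{poly}$ algorithm nor a $2^{(1-\delta)m}\,\mathrm{poly}$ algorithm.*

Under ETH, part (b) settles Conjecture 1 of [1] in either of its readings. The problem is at least as hard as the conjecture suggests, and it cannot be solved in time $2^{o(n)}\,\mathrm{poly}$.

The lower bounds use two lemmas. Let $\mathcal F$ be a nonempty list of nonempty subsets of a set $V$ of size $v$. Call $T\subseteq V$ *$\mathcal F$-free* if it contains no member of $\mathcal F$. Define
$$P_{\mathcal F}(p)=\sum_{T\ \mathcal F\text{-free}}p^{|T|}(1-p)^{v-|T|},\qquad \alpha(\mathcal F)=\int_0^1P_{\mathcal F}(p)\,dp=\sum_{T\ \mathcal F\text{-free}}\frac{|T|!\,(v-|T|)!}{(v+1)!}.$$

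**Lemma 6.** *The number $\alpha(\mathcal F)$ can be computed exactly in polynomial time with one call to SHAP. The call has $v+1$ transactions, $|\mathcal F|+1$ searchers and bundles of size at most $1+\max_{F\in\mathcal F}|F|$.*

*Proof.* Add a transaction $z$ and let $K=5(v+1)!$. One searcher bids $2K$ for $\{z\}$. For each $F\in\mathcal F$, one searcher bids $\lceil K\sqrt{|F|+1}\,\rceil$ for $F+z$, so its score lies in $[K,K+1)$.

Without $z$, no searcher is active. With $z$, the first searcher is the only winner. Under all three rules its price setter is the second active searcher, if there is one. So the marginal contribution of $z$ to $T\subseteq V$ is $0$ if $T$ is $\mathcal F$-free, and lies in $[K,K+1)$ otherwise.

By (1), the answer to SHAP for $z$ is within $2$ of $K(1-\alpha(\mathcal F))$. This number is a multiple of $5$, so rounding recovers it. ∎

For an integer $\beta\ge1$, let $\gamma$ be the least integer with $\binom{\gamma}{\lfloor\gamma/2\rfloor}\ge2^\beta$. Then $2\le\gamma\le\beta+O(\log(\beta+1))$.

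**Lemma 7.** *Fix $\ell$ and $\beta$. Let $\Phi$ be an $\ell$-CNF formula with nonempty clauses, $q\beta$ variables and $\#\Phi$ satisfying assignments. There are families $\mathcal F_I$, for $I\subseteq\{1,\dots,q\}$, on a set $V$ of size $q\gamma$, such that for every function $f$,*
$$\sum_I(-1)^{|I|}\sum_{T\ \mathcal F_I\text{-free}}f(|T|)=f\bigl(q\lfloor\gamma/2\rfloor\bigr)\cdot\#\Phi.\tag{4}$$
*Each $\mathcal F_I$ consists of nonempty sets, covers $V$ and can be constructed in polynomial time.*

*Proof.* Split the variables into $q$ blocks of size $\beta$, and split $V$ into sets $V_1,\dots,V_q$ of size $\gamma$. Represent the assignments to block $i$ by distinct $\lfloor\gamma/2\rfloor$-subsets of $V_i$, called *codewords*. The family $\mathcal F_\emptyset$ contains:

- every subset of a $V_i$ that properly contains a codeword, including $V_i$ itself;
- for each clause, and each assignment to the blocks it involves that falsifies it, the union of the corresponding codewords.

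Obtain $\mathcal F_I$ by adding all codewords of the blocks in $I$. For each $T\subseteq V$,
$$\sum_I(-1)^{|I|}\mathbf 1[T\text{ is }\mathcal F_I\text{-free}]=\mathbf 1[T\text{ is }\mathcal F_\emptyset\text{-free}]\prod_{i=1}^q\mathbf 1[T\text{ contains a codeword of block }i].$$
The right side is $1$ exactly when every $T\cap V_i$ is a codeword and the encoded assignment satisfies $\Phi$. All such $T$ have size $q\lfloor\gamma/2\rfloor$. Multiply by $f(|T|)$ and sum over $T$. ∎

*Proof of Theorem 3.*

**(a)** Formula (1) gives time $2^n\,\mathrm{poly}$. For the bound in $m$, we use unanimity games as in [1], but index them by sets of searchers.

Let $g(A)$ be the revenue when exactly the searchers in $A$ take part. Put
$$\hat g(I)=\sum_{A\subseteq I}(-1)^{|I\setminus A|}g(A),\qquad B(I)=\bigcup_{i\in I}B_i.$$
By Möbius inversion, $\nu(T)=\sum_I\hat g(I)\,\mathbf 1[B(I)\subseteq T]$. Linearity of the Shapley value gives
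$$\varphi_t=\sum_{I:\ t\in B(I)}\frac{\hat g(I)}{|B(I)|}.$$
All values of $\hat g$ are obtained from those of $g$ with $O(m2^m)$ subtractions, by differencing one coordinate at a time. If each $g(A)$ is computed within $4^{-m}$, the total error is at most $\sum_I2^{|I|}4^{-m}<1$.

**(b)** Let $\mathcal F$ be the edge set of a graph with $v$ vertices and at least one edge. Add $r$ new elements to the ground set, and add their singletons to $\mathcal F$. Lemma 6 then returns
$$\int_0^1(1-p)^rP_{\mathcal F}(p)\,dp.$$
For $r=0,\dots,v$, these are the inner products of $P_{\mathcal F}$ with a basis of the polynomials of degree at most $v$. Inverting the rational Gram matrix recovers $P_{\mathcal F}$ in polynomial time.

The coefficients of $P_{\mathcal F}$ in the basis $p^s(1-p)^{v-s}$ are the numbers of independent sets of each size $s$. Every call has bundles of size at most $3$ and $n+m=O(v+|\mathcal F|)$. Both claims follow from Section 3.3.

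**(c)** Suppose that one of the two algorithms exists, with $0<\delta<1$. Choose $\beta$, depending only on $\delta$, so that
$$1+(1-\delta)\gamma\le(1-\delta/2)\beta.$$
Take an $\ell$-CNF formula and pad it with unused variables until it has $N=q\beta$ of them. Apply Lemma 7 and put $v=q\gamma$. We show how to evaluate each inner sum in (4), for a nowhere-zero $f$, in time $2^{(1-\delta)v}N^{O(1)}$.

*The algorithm is fast in $n$.* Take $f(s)=s!(v-s)!/(v+1)!$. The inner sum is $\alpha(\mathcal F_I)$, and Lemma 6 computes it with a call on $v+1$ transactions.

*The algorithm is fast in $m$.* Take $f(s)=(-1)^{v-s}$. Write $\mathcal F=\mathcal F_I$ and $M=|\mathcal F|$. Form the dual list $\mathcal F^*$ on the ground set $\mathcal F$. It has one member $F_u^*=\{F\in\mathcal F:u\in F\}$ for each $u\in V$, and these members are nonempty. By inclusion–exclusion,
$$P_{\mathcal F^*}(p)=\sum_{H\subseteq V}(-1)^{|H|}\,p^{|\bigcup_{u\in H}F_u^*|}.$$
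The exponent equals $M$ exactly when $V\setminus H$ is $\mathcal F$-free. So the inner sum in (4) is the coefficient of $p^M$.

To find it, add the same $r$ new elements to every member of $\mathcal F^*$. The resulting list satisfies
$$1-\alpha=\int_0^1p^r\bigl(1-P_{\mathcal F^*}(p)\bigr)\,dp.$$
As in (b), the values for $r=0,\dots,M$ determine $P_{\mathcal F^*}$. Each call has $v+1$ searchers and polynomially many transactions.

In either case, (4) yields $\#\Phi$ in time
$$2^q\,2^{(1-\delta)q\gamma}N^{O(1)}\le2^{(1-\delta/2)N}N^{O(1)}.$$
This holds for every fixed $\ell$, contradicting SETH. ∎

### 4.3 Approximating the Shapley Value

The sampling algorithm RSYP of [1] has an additive error bound that scales with the sum of all bids. A guarantee for the fractions $\Gamma_t$ would need an error that scales with the revenue instead. No polynomial-time randomized algorithm provides this on all instances unless $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}$.

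**Corollary 1.** *Under the critical or the printed rule, estimating $\Gamma_t$ within additive error $1$ is #P-hard, even on instances with $\nu(\mathcal T)=1$. The bounds of Theorem 3(c) also apply to this problem.*

*Proof.* Modify the instance of Lemma 6 in two ways. Add a top-ranked searcher with bundle $V$. Add a new transaction $y$, with two searchers bidding $2$ and $1$ for $\{y\}$.

The transaction $y$ always contributes exactly $1$. If $V\not\subseteq T$, the rest of the auction is unchanged. If $V+z\subseteq T$, both $V$ and $\{z\}$ win, and every bundle $F+z$ meets both, so neither pays. If $V\subseteq T$ and $z\notin T$, then $V$ wins and pays nothing. Hence $\nu(\mathcal T)=1$ and $\Gamma_z=\varphi_z$.

In a random order, the marginal contribution of $z$ lies in $[K,K+1)$ with probability $1-\alpha(\mathcal F)-\frac1{v+1}$, and is $0$ otherwise. Rounding recovers $\alpha(\mathcal F)$ as before. We added only one transaction and three searchers, so the reductions in Theorem 3 still apply, without the bound on bundle size. ∎

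This reduction uses the fact that $\nu$ is not monotone, so that $\Gamma_t$ can lie far outside $[0,1]$. It does not address instances in which all fractions are promised to be nonnegative.

## 5 Conclusion

With truthful payments and at most $n^c$ single-minded searchers, for fixed $c>1$, the RST-Game has $\Theta(2^n(\log n)^{3/2})$ unique marginal contributions in the worst case. Its Shapley value is #P-hard. Under SETH, enumerating sets of transactions or sets of searchers achieves the optimal exponential rate in the respective parameter.

**Future Work.** We have not determined the exact order of $\mu(n,m,k)$ outside the range of Theorem 1(c), or the exact order for the printed rule. The complexity of SHAP for bundles of size two is also open.

## References

[1] Rasheed, P. Desai, Y. Chaurasia and S. Gujar. Shapley value-based approach for redistributing revenue of matchmaking of private transactions in blockchains. arXiv:2502.15420, 2025.

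[2] B. Mazorra and N. Della Penna. Towards optimal prior-free permissionless rebate mechanisms, with applications to automated market makers & combinatorial orderflow auctions. arXiv:2306.17024, 2023.

[3] A. Seoev, D. Belousov, A. Smirnova, K. Kurinova, A. Smirnov, D. Fedyanin and Y. Yanovich. The origins of MEV: Systematic attribution of arbitrage opportunity creation at scale. arXiv:2604.27979, 2026.

[4] R. Sarenche and Y. Liu. Towards decentralized searcher competition in MEV markets. arXiv:2608.05011, 2026.

[5] D. Lehmann, L. I. O'Callaghan and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM*, 49(5), 2002.

[6] X. Deng and C. H. Papadimitriou. On the complexity of cooperative solution concepts. *Mathematics of Operations Research*, 19(2), 1994.

[7] H. Aziz and B. de Keijzer. Shapley meets Shapley. *STACS*, 2014. arXiv:1307.0332.

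[8] A. Kara, D. Olteanu and D. Suciu. From Shapley value to model counting and back. arXiv:2306.14211, 2023.

[9] G. Owen. Multilinear extensions of games. *Management Science*, 18(5), 1972.

[10] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3), 2016.

[11] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2), 1996.

[12] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

[13] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

[14] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[15] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing*, 12(4), 1983.

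## Appendix A: Proving Uniqueness of Marginal Contributions

*Proof of Lemma 1.* Let $H=(n2^n)^2$. Choose each $b_j$ independently and uniformly from the $H$ consecutive integers starting at $\lceil(m-j+1)H\sqrt{|B_j|}\,\rceil$. Then
$$(m-j+1)H\le\sigma_j<(m-j+2)H.$$
So the bids induce the given order, and they have $O(n+\log m)$ bits.

Each marginal contribution is the inner product of $\sigma$ with a vector $c(T)-c(T-t)$. Take two distinct such vectors and a coordinate $j$ in which they differ. Once the other bids are fixed, at most one value of $b_j$ makes the two inner products equal. They are therefore equal with probability at most $1/H$. There are fewer than $H$ pairs, so some choice of bids separates them all. ∎

## Appendix B: The Other Payment Rules

*Proof of Theorem 2(a).* Put $g=\lceil\log n\rceil$ and $p=\lfloor n/(6g)\rfloor$. Take disjoint sets $Y_1,\dots,Y_p$ of $g$ transactions each, with union $Y$. Split the remaining transactions as evenly as possible into blocks $L_0,\dots,L_{2p}$. For large $n$, each block has size between $2g$ and $3g$. List the searchers in stages.

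- *Stage $0$.* First list all pairs in $Y$. Then list all bundles $\{y\}\cup A$ with $y\in Y$ and $\emptyset\ne A\subseteq L_0$, by decreasing size. Every bundle of this stage is immediately followed by a duplicate.
- *Stage $i$, for $1\le i\le2p$.* List the sets $G\subseteq L_{i-1}\cup L_i$ that intersect both blocks, by decreasing size. Immediately after each $G$, insert the probes $G\cup C$ for all $C\subseteq Y_{\lceil i/2\rceil}$, by decreasing size.

There are $O(n^8)$ searchers. Call $T$ *full* if it intersects every block. This depends only on $T\setminus Y$, and it fails for at most a fraction $1/n$ of the coalitions.

Let $T$ be full. The winning pairs cover $T\cap Y$ if its size is even, and leave one element $y$ otherwise. In the odd case $\{y\}\cup(T\cap L_0)$ wins. In the even case all of $T\cap L_0$ remains unallocated after stage $0$.

The first active searcher of stage $i$ has bundle $G_i=T\cap(L_{i-1}\cup L_i)$. If $T\cap L_{i-1}$ is entirely unallocated, this searcher is the only winner of the stage. If $T\cap L_{i-1}$ is entirely allocated, the stage has no winner. By induction, $G_i$ wins exactly when $i+|T\cap Y|$ is odd.

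Under the next-bid rule, the winners of stage $0$ are priced by their duplicates. A winning $G_i$ is priced by its probe with $C=T\cap Y_{\lceil i/2\rceil}$.

Now let $t\in T\cap Y$. Removing $t$ flips the parity, so $c(T)-c(T-t)$ has exactly one nonzero entry in each stage $i\ge1$. That entry identifies $G_i$. In stages $2r-1$ and $2r$ the entries have opposite signs. The positive one identifies $T\cap Y_r$, and the negative one identifies $(T-t)\cap Y_r$. So the vector determines $(T,t)$.

By Lemma 1, suitable bids give at least
$$(1-1/n)\,pg\,2^{n-1}=\bigl(\tfrac1{12}-o(1)\bigr)n2^n$$
unique marginal contributions. No $n$-player game has more than $n2^{n-1}$. ∎

*Proof of Theorem 2(b).* Let $n\ge16$, $w=\lfloor\frac12\log n\rfloor$ and $N=2^w$. Take disjoint sets $Q_1,\dots,Q_N\subseteq\mathcal T$ of size $w$. List $O(n^{3/2})$ bundles in four tiers:

1. Each $Q_r$, twice.
2. All singletons.
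3. All sets $Q_r\cup\{u\}$ with $u\notin Q_r$.
4. All singletons again.

If $S$ contains no $Q_r$, its price setters are the tier-4 singletons of its elements.

Suppose that $T$ contains exactly one $Q_r$. The first copy of $Q_r$ wins and is priced by the second. The other winners are the tier-2 singletons $\{u\}$ with $u\in T\setminus Q_r$. The only later active bundles containing $u$ are $Q_r\cup\{u\}$ and the tier-4 copy of $\{u\}$. Each meets at least two earlier active bundles, so under the printed rule these winners pay nothing.

For $t\in Q_r$, the vector $c(T)-c(T-t)$ therefore determines $r$ and $T-t$. It then determines $t$, the one element of $Q_r$ missing from $T-t$. The number of such pairs $(T,t)$ is
$$w\cdot2^n\cdot N2^{-w}(1-2^{-w})^{N-1}\ge w2^n/e.$$
Apply Lemma 1. ∎
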